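# A MAXIMUM PRINCIPLE UNDER STATE CONSTRAINTS FOR DISCONTINUOUS DATA AND FREE END POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximum principle for the Mayer problem with a state constraint and free end points, in which none of the data has to be continuous in the state. The dynamics are locally bounded and satisfy Lebesgue point and differentiability conditions only in the $L^1$ mean along the optimal trajectory, together with a one-sided density condition on the divergence. The cost may be approximately differentiable. The constraint need only be uniformly differentiable outside a set of small Hausdorff content. The result applies to Sobolev and $BV$ vector fields, with the weak derivative in the adjoint equation. Examples show that neither the divergence condition nor the freedom of the initial point can be dropped, and that pointwise differentiability of the constraint is not enough.

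*2020 Mathematics Subject Classification:* 49K15, 34A36, 49J52.

*Key words and phrases:* maximum principle, state constraints, Fermat's rule, approximate derivative, $BV$ vector field.

## 1. Introduction

For problems with the state constraint $g(t,x(t))\le 0$ and Lipschitz data, Clarke [6] and Vinter and Pappas [16] obtained a maximum principle with an adjoint inclusion (see [11] for a recent treatment). Kim [12] studied the problem with free end points

$$
\begin{array}{ll}
\text{minimize} & \psi(x(T))\\
\text{subject to} & x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e. in }[t_0,T],\\
& g(t,x(t))\le 0\quad\forall t\in[t_0,T].
\end{array}
\tag{P}
$$

Theorem 3.2 of [12] gives an adjoint equation when the data are differentiable, $f$ is Lipschitz in $x$, the velocity sets are compact and convex, and the linearized system has a strictly inward solution.

The weakest regularity assumptions known to us are those of Sussmann [14, 15]. He admits end point constraints, non-Lipschitz fields and certain discontinuous fields, and he replaces derivatives by "variational generators". For differentiable data without state constraints, see also [4].

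In all these results, the first order approximation of the reference field holds at *every* point of a small ball about $\bar x(t)$, where $(\bar x,\bar u)$ is the optimal pair. We show that for (P) it is enough to have the approximation *on average*, in the sense of Calderón and Zygmund [5]:

$$
\int_{t_0}^T\frac1{|B_r|}\int_{B_r}\big|f(t,\bar x(t)+z,\bar u(t))-\bar x'(t)-A(t)z\big|\,dz\,dt=o(r).
\tag{1}
$$

We also require the fields to be locally bounded, to have Lebesgue points along $\bar x$, and not to compress volume too strongly there. The cost and the constraint may behave arbitrarily on small exceptional sets.

The result, Theorem 3.2, is stated with sets of derivatives. It contains the theorem of [12], read with a uniformity in $t$ that its proof uses and that cannot be omitted (Example 3.7). It also contains the Lipschitz maximum principle for (P) in terms of Clarke's derivatives. Beyond these, it covers Sobolev and $BV$ fields whose oscillation does not tend to zero near $\bar x(t)$, to which none of the results above applies (Example 3.6).

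Our hypotheses concern the given trajectory, and we do not assert that optimal trajectories avoid the singular points of the data. Nor does our theorem contain Sussmann's, which allows fixed end points and has no condition on the divergence. Examples 3.8 and 3.9 show that neither feature can be kept under (1).

As in [12], the proof consists of Fermat's rule followed by convex duality. The difference lies in the construction of competitors. Our differential equations may have no solution from a given initial point, so we choose the initial point at random and show that a better admissible trajectory occurs with positive probability.

Two ideas are borrowed. Passing to the limit in measures on curves comes from the proof of Ambrosio's superposition principle [2]. A fixed point over selections of a set-valued derivative is used in [15]. For Sobolev and $BV$ fields with bounded divergence, flows were constructed in [8, 1], and differentiability of Sobolev flows in measure or almost everywhere was studied in [13, 7]. Here the divergence may be unbounded, and we work near one prescribed trajectory.

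## 2. Statement of problem and preliminaries

Let $\mathcal Z$ be a complete separable metric space. The data of (P) are

$$
f:[t_0,T]\times\mathbf R^n\times\mathcal Z\to\mathbf R^n,\quad g:[t_0,T]\times\mathbf R^n\to\mathbf R,\quad \psi:\mathbf R^n\to\mathbf R,\quad U:[t_0,T]\rightsquigarrow\mathcal Z .
$$

A control is a measurable selection of $U$. Trajectories are absolutely continuous and satisfy the differential equation almost everywhere. An admissible pair is *optimal* if it minimizes the cost among admissible pairs whose trajectories lie in some uniform neighborhood of its own.

Fix an admissible pair $(\bar x,\bar u)$ and set

$$
b(t,z,u)=f(t,\bar x(t)+z,u)-\bar x'(t),\qquad \bar b(t,z)=b(t,z,\bar u(t)),\qquad v(t,u)=b(t,0,u),
$$

$$
\bar g(t)=g(t,\bar x(t)),\qquad S=\{t\in[t_0,T]\mid \bar g(t)=0\}.
$$

We write $B(z,s)$ for an open ball, $B_r=B(0,r)$, $|D|$ for Lebesgue measure, and $\operatorname{av}_r\varphi$ for the mean of $\varphi$ over $B_r$. Matrices carry the Euclidean norm.

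For a field $h\in L^1(B_r;\mathbf R^n)$ and $\kappa\ge0$, define the *compression*

$$
\mathcal C_r(h,\kappa)=\frac1{|B_r|}\sup\Big\{\int\big(\langle h,\nabla\varphi\rangle-\kappa\varphi\big)dz\ \Big|\ \varphi\in C_c^1(B_r),\ 0\le\varphi\le1\Big\}.
$$

If $\operatorname{div}h$ is a measure, this is the mass in $B_r$ of the negative part of $\operatorname{div}h+\kappa$, divided by $|B_r|$. It is nonincreasing in $\kappa$ and vanishes when $\operatorname{div}h\ge-\kappa$.

Fix $m\in L^1(t_0,T)$ with $m\ge1$. The *content* $\mathcal H(Y)$ of a set $Y\subset[t_0,T]\times\mathbf R^n$ is the infimum of $\sum_i s_i^n$ over all countable covers of $Y$ by cylinders

$$
J_i\times B(z_i,s_i),\qquad J_i\subset[t_0,T]\text{ an interval},\qquad \int_{J_i}m\,dt\le s_i .
\tag{2}
$$

For bounded $m$, it is comparable to the $n$-dimensional Hausdorff content in $\mathbf R^{1+n}$.

Our hypotheses are the following. The limits in them are needed only along one common sequence of radii $r\to0$, which we fix.

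**(H1)** $U$ is measurable with nonempty closed values, $f(\cdot,\cdot,u)$ is Lebesgue $\otimes$ Borel measurable, and $f(t,x,\cdot)$ is continuous.

**(H2)** For some $r_0>0$, $|\bar b(t,z)|\le m(t)$ a.e. in $[t_0,T]\times B_{r_0}$. For a.e. $t$ and all $u\in U(t)$, the field $b(t,\cdot,u)$ is essentially bounded near $0$ and

$$
\operatorname{av}_r|b(t,\cdot,u)-v(t,u)|\to0.
\tag{3}
$$

**(H3)** $\int_{t_0}^T\mathcal C_r(\bar b(t,\cdot),m(t))\,dt\to0$. Moreover, for a.e. $t$ and all $u\in U(t)$,

$$
r\,\mathcal C_r(b(t,\cdot,u),0)\to0.
\tag{4}
$$

**(H4)** $\mathcal A:[t_0,T]\rightsquigarrow\mathbf R^{n\times n}$ is measurable, with nonempty compact convex values bounded by $m(t)$. There are fields $F_r$ on $[t_0,T]\times B_r$, measurable in $t$ and $k_r(t)$-Lipschitz in $z$, such that $\sup_r\|k_r\|_{L^1}<\infty$ and

$$
\int_{t_0}^T\big(\operatorname{av}_r|\bar b(t,\cdot)-F_r(t,\cdot)|+d_r(t)\big)dt=o(r),\qquad d_r(t):=\sup_{z\in B_r}\operatorname{dist}\big(F_r(t,z),\mathcal A(t)z\big).
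$$

**(H5)** $G:[t_0,T]\rightsquigarrow\mathbf R^n$ has compact graph and convex, possibly empty, values, and $G(t)=\emptyset$ for $t\notin S$. For every $\eta>0$, $\mathcal H(Y_{r,\eta})=o(r^n)$, where $Y_{r,\eta}$ is the set of $(t,z)\in[t_0,T]\times B_r$ such that

$$
g(t,\bar x(t)+z)>0\quad\text{and}\quad\langle a,z\rangle\le-\eta r\ \text{ whenever } a\in G(s),\ |s-t|\le\eta .
$$

**(H6)** $\Psi\subset\mathbf R^n$ is nonempty, compact and convex. For every $\eta>0$, the set

$$
Z_{r,\eta}=\Big\{z\in B_r\ \Big|\ \psi(\bar x(T)+z)>\psi(\bar x(T))+\max_{\zeta\in\Psi}\langle\zeta,z\rangle+\eta r\Big\}
$$

has outer measure $o(r^n)$.

Condition (1), with $|A|\le m$, gives (H4) with $\mathcal A(t)=\{A(t)\}$ and $F_r(t,z)=A(t)z$. If $\psi$ is approximately differentiable at $\bar x(T)$, then (H6) holds with $\Psi$ reduced to the approximate gradient. Lemmas 2.3 and 2.4 give further sufficient conditions.

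The first proposition replaces the usual theorems on existence and continuous dependence. Put $\Lambda=\exp\|m\|_{L^1}$.

**PROPOSITION 2.1.** *Let $h,F:[t_0,T]\times B_r\to\mathbf R^n$ be Lebesgue $\otimes$ Borel measurable. Suppose that $|h(t,z)|\le M(t)$ a.e., with $M\in L^1$, and that $F$ is integrably bounded and $k(t)$-Lipschitz in $z$. Let $\exp\|k\|_{L^1}\le L<\infty$ and $0<\delta<1/(12L)$. Let $y$ be a continuous curve with $\|y\|_\infty\le r/4$. Assume that*

$$
\Big|y(t)-y(t_0)-\int_{t_0}^tF(s,y(s))\,ds\Big|\le\delta r\qquad\forall t\in[t_0,T],
\tag{5}
$$

$$
\int_{t_0}^T\Big(\frac{\operatorname{av}_r|h(t,\cdot)-F(t,\cdot)|}{\delta r}+\mathcal C_r(h(t,\cdot),m(t))\Big)dt\le\frac{\delta^n}{6\Lambda}.
\tag{6}
$$

*Then there is a Borel probability measure $P$ on $C(t_0,T;\mathbf R^n)$ such that $P$-almost every curve $z$ is absolutely continuous and satisfies*

$$
z'(t)=h(t,z(t)),\quad |z'(t)|\le M(t)\quad\text{a.e.},\qquad \|z-y\|_\infty\le3L\delta r,
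$$

*and such that, for every $t$ and every Borel set $D$,*

$$
P\{z\mid z(t)\in D\}\le 6\Lambda\,|D|/|B_{\delta r}| .
\tag{7}
$$

*Proof.* Extend $h$ by zero. Let $h_i$ be its convolutions in $z$ with smooth, even, nonnegative mollifiers whose radii are less than $r/2$ and tend to $0$. Then $|h_i|\le M$ and $h_i\to h$ in $L^1([t_0,T]\times B_r)$. The flow $X_i(t,\cdot)$ of $h_i$, starting at time $t_0$, consists of $C^1$ diffeomorphisms with Jacobian

$$
\exp\int_{t_0}^t\operatorname{div}h_i(s,X_i(s,\cdot))\,ds .
$$

Set $\sigma_i=\max\{0,-\operatorname{div}h_i-m\}$. If $\varphi\in C_c^1(B_{r/2})$ and $0\le\varphi\le1$, the mollification of $\varphi$ is a test function in the definition of $\mathcal C_r$. Taking the supremum over such $\varphi$ gives

$$
\int_{B_{r/2}}\sigma_i(t,z)\,dz\le|B_r|\,\mathcal C_r(h(t,\cdot),m(t)).
$$

Define $\phi_i=\sigma_i+|h_i-F|/(\delta r)$ for $z\in B_{r/2}$, and $\phi_i=0$ elsewhere. By (6),

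$$
\limsup_{i\to\infty}\iint\phi_i\,dz\,dt\le\frac{|B_{\delta r}|}{6\Lambda}.
\tag{8}
$$

For $\xi\in Q:=B(y(t_0),\delta r)$, put $I_i(t,\xi)=\int_{t_0}^t\phi_i(s,X_i(s,\xi))\,ds$. As long as $I_i(t,\xi)\le1$ and the curve stays in $B_{r/2}$, (5) yields

$$
|X_i(t,\xi)-y(t)|\le3\delta r+\int_{t_0}^tk(s)\,|X_i(s,\xi)-y(s)|\,ds .
$$

By Gronwall's lemma the left side is at most $3L\delta r<r/4$. Hence the curve cannot leave $B_{r/2}$ while $I_i\le1$. During that time the Jacobian is at least $1/(e\Lambda)$, because $\operatorname{div}h_i\ge-m-\sigma_i$. Changing variables at each time, we find

$$
\int_Q\min\{1,I_i(T,\xi)\}\,d\xi=\int_{t_0}^T\!\!\int_{\{\xi\in Q\,\mid\, I_i(t,\xi)<1\}}\phi_i(t,X_i(t,\xi))\,d\xi\,dt\le e\Lambda\iint\phi_i\,dz\,dt .
$$

Since $e<3$, (8) shows that $Q_i=\{\xi\in Q\mid I_i(T,\xi)<1\}$ has measure at least $|Q|/2$ for large $i$.

Let $P_i$ be the law of $X_i(\cdot,\xi)$ when $\xi$ is uniformly distributed in $Q_i$. The Jacobian bound gives (7) for $P_i$. All the $P_i$ are carried by the compact set

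$$
\mathcal K=\Big\{z\ \Big|\ \|z-y\|_\infty\le3L\delta r,\quad |z(t)-z(s)|\le\int_s^tM\ \text{ for } s\le t\Big\}.
$$

A subsequence converges weakly to a probability measure $P$ on $\mathcal K$. Inequality (7) passes to the limit for open sets, and then holds for Borel sets by outer regularity.

It remains to check the differential equation. For a field $\tilde h$, put

$$
\mathcal E_{\tilde h}(z)=\max_t\Big|z(t)-z(t_0)-\int_{t_0}^t\tilde h(s,z(s))\,ds\Big| ,
$$

and let $C=6\Lambda/|B_{\delta r}|$. By (7), $\int\mathcal E_{h_j}\,dP_i\le C\|h_i-h_j\|_{L^1}$. The function $\mathcal E_{h_j}$ is continuous on $\mathcal K$, so $\int\mathcal E_{h_j}\,dP\le C\|h-h_j\|_{L^1}$. Using (7) once more,

$$
\int\mathcal E_h\,dP\le2C\|h-h_j\|_{L^1}\longrightarrow0 .
$$

Thus $\mathcal E_h=0$ $P$-almost everywhere. □

Call a control $u$ *tame* on a measurable set $D$ if the following two conditions hold:

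- for some $K$ and all $t\in D$, $|b(t,\cdot,u(t))|\le K$ a.e. in $B_{1/K}$;
- the limits (3) and (4), with $u=u(t)$, are uniform in $t\in D$.

In that case $|v(t,u(t))|\le K$ on $D$.

A *variation* consists of a vector $\xi\in\mathbf R^n$, finitely many controls $u_j$, and bounded measurable functions $\theta_j\ge0$ such that $u_j$ is tame on $\{\theta_j>0\}$. Given an integrable matrix function $A$, we associate with it the solution $w^A$ of

$$
w'=A(t)w+V(t),\qquad w(t_0)=\xi,\qquad V(t):=\sum_j\theta_j(t)\,v(t,u_j(t)).
$$

Nonnegative linear combinations of variations are formed by joining their lists of controls. For fixed $A$, the functions $w^A$ therefore form a convex cone.

**LEMMA 2.2.** *Assume* (H1)–(H3).

a) *For every control, almost all of $[t_0,T]$ is covered by countably many sets on which that control is tame.*

b) *Let a variation and $r>0$ with $r\sum_j\theta_j\le1$ be given. There are disjoint measurable sets $E_j\subset\{\theta_j>0\}$, with $|E_j|=r\int\theta_j$, such that the control $u$ equal to $u_j$ on $E_j$ and to $\bar u$ elsewhere satisfies*

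$$
\Big|\int_{t_0}^t\big(v(s,u(s))-rV(s)\big)ds\Big|\le r^2\qquad\forall t\in[t_0,T].
\tag{9}
$$

*Proof.* a) The essential supremum of $|b(t,\cdot,u(t))|$ over a ball and the mean in (3) are measurable in $t$ by Fubini's theorem. So is the compression, since countably many test functions suffice in its definition. For each integer $K$, apply Egorov's theorem on the set of times at which the first condition of tameness holds.

b) We use Lyapunov's theorem in the following form [9]. Let $\Phi$ be an integrable vector function on an interval $J$, and let finitely many measurable weights $\omega_j\ge0$ have sum $1$. Then $J$ has a measurable partition $(D_j)$ with $\int_{D_j}\Phi=\int_J\omega_j\Phi$ for every $j$.

Take the weights $r\theta_j$ and $1-r\sum_j\theta_j$. Let $\Phi$ have the components $1$, $\mathbf 1_{\{\theta_j=0\}}$ and $\mathbf 1_{\{\theta_j>0\}}v(\cdot,u_j(\cdot))$. Apply the theorem on each interval of a partition of $[t_0,T]$, and discard null sets. This gives sets $E_j$ for which the integral in (9) vanishes at the partition points. The integrand is bounded independently of the partition, so (9) holds when the partition is fine enough. □

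The next two lemmas are used only to verify the hypotheses. In them $r\to0^+$ through all values. For a $BV$ field we write $Dh=\nabla h\,dz+D^sh$. For Poincaré's inequality and Vitali's covering lemma, see [10].

**LEMMA 2.3.** *Assume* (H1). *Let $\mathcal A$ be measurable, with nonempty compact convex values bounded by $m(t)/\sqrt n$. Suppose that, for a.e. $t$, the field $\bar b(t,\cdot)$ belongs to $BV(B_{r_0})$, has a Lebesgue point at $0$ with value $0$, and satisfies*

$$
\int_{B_r}\operatorname{dist}\big(\nabla\bar b(t,z),\mathcal A(t)\big)dz+|D^s\bar b(t,\cdot)|(B_r)\le e_r(t)\,|B_r|,
$$

*where $\|e_r\|_{L^1}\to0$. Then* (H4) *and the first condition of* (H3) *hold.*

*Proof.* Taking traces gives $\mathcal C_r(\bar b(t,\cdot),m(t))\le\sqrt n\,e_r(t)$, which proves the assertion about (H3).

Choose $\alpha=\alpha(r)\in(0,1)$ with $\alpha\to0$ and $\alpha^{-n}\|e_{2r}\|_{L^1}\to0$. Let $F_r(t,\cdot)$ be the mollification of $\bar b(t,\cdot)$ at radius $\alpha r$. Since $\mathcal A(t)$ is convex,

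$$
\operatorname{dist}\big(\nabla F_r(t,z),\mathcal A(t)\big)\le C\alpha^{-n}e_{2r}(t)\qquad\forall z\in B_r .
$$

We may therefore take $k_r=m+C\alpha^{-n}e_{2r}$. Integration along segments gives

$$
d_r(t)\le|F_r(t,0)|+Cr\alpha^{-n}e_{2r}(t).
$$

Next, $|D\bar b(t,\cdot)|(B_s)\le(m(t)+e_s(t))|B_s|$. Hence

$$
\operatorname{av}_r|\bar b(t,\cdot)-F_r(t,\cdot)|\le C\alpha r\,(m(t)+e_{2r}(t)).
$$

Finally, apply Poincaré's inequality on the balls of radii $2^{-i}\alpha r$ and use the Lebesgue point at $0$:

$$
|F_r(t,0)|\le C\operatorname{av}_{\alpha r}|\bar b(t,\cdot)|\le C\sum_{i\ge0}2^{-i}\alpha r\,\big(m(t)+e_{2^{-i}\alpha r}(t)\big).
$$

The last two bounds have time integrals $O(\alpha r)=o(r)$, and (H4) follows. □

**LEMMA 2.4.** *Let $a:[t_0,T]\to\mathbf R^n$ be continuous. Put $G(t)=\{a(t)\}$ on $S$ and $G(t)=\emptyset$ elsewhere. Each of the following conditions implies* (H5).

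a) *The function $\bar g$ is continuous and, for every $\eta>0$, the set*

$$
Y'_{r,\eta}=\{(t,z)\in[t_0,T]\times B_r\mid g(t,\bar x(t)+z)>\bar g(t)+\langle a(t),z\rangle+\eta r\}
$$

*has content $o(r^n)$.*

b) *The function $m$ is bounded, $\bar x$ is Lipschitz, and $g\in W^{1,\beta}_{\rm loc}(\mathbf R^{1+n})$ for some $1<\beta<\infty$. The value of $g$ is the limit of its means over small balls wherever that limit exists. There is a continuous $\gamma:\mathbf R\to\mathbf R^{1+n}$, whose spatial component on $[t_0,T]$ is $a$, such that*

$$
\iint_{\mathcal T_r}|\nabla_{t,x}g(t,x)-\gamma(t)|^\beta\,dx\,dt=o(r^{n+1}),
$$

*where $\mathcal T_r$ is the $r$-neighborhood of the graph of $\bar x$.*

*Proof.* a) We show that $Y_{r,\eta}\subset Y'_{r,\eta/2}$ for small $r$. Suppose that $(t,z)$ lies in the first set but not in the second. Then $\bar g(t)\ge-Cr$. For small $r$, compactness gives $s\in S$ with $|s-t|\le\eta$ and $|a(s)-a(t)|\le\eta/2$. It follows that

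$$
g(t,\bar x(t)+z)\le\langle a(s),z\rangle+\eta r\le0,
$$

a contradiction.

b) We verify a). Put $H=|\nabla g-\gamma|^\beta$ and fix $\epsilon>0$. Call a point $Q=(t,\bar x(t)+z)$, with $z\in B_r$, *good* if the mean of $H$ over $B(Q,s)\subset\mathbf R^{1+n}$ is at most $\epsilon^\beta r/s$ for every $0<s\le2r$. For small $r$, all the points $Q_0=(t,\bar x(t))$ are good, and $\gamma$ varies by at most $\epsilon$ on each of these balls.

Let $g^t=g-\langle\gamma(t),\cdot\rangle$. At a good point, the mean of $|\nabla g^t|$ over $B(Q,s)$ is at most $\epsilon(r/s)^{1/\beta}+\epsilon$. Sum Poincaré's inequality over the radii $s=2^{1-i}r$, $i\ge0$. The series converges because $\beta>1$. So the means of $g$ converge at $Q$, and the mean of $|g^t-g^t(Q)|$ over $B(Q,2r)$ is at most $C\epsilon r$.

Applied at $Q_0$, this shows that $\bar g$ is a uniform limit of continuous functions. Since $B(Q,2r)$ and $B(Q_0,2r)$ both contain $B(Q_0,r)$, it also gives

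$$
|g(t,\bar x(t)+z)-\bar g(t)-\langle a(t),z\rangle|=|g^t(Q)-g^t(Q_0)|\le C\epsilon r .
$$

If $C\epsilon\le\eta$, no point of $Y'_{r,\eta}$ corresponds to a good point.

By Vitali's lemma, the remaining points are covered by balls $B(Q_i,5s_i)$ such that the balls $B(Q_i,s_i)\subset\mathcal T_{3r}$ are disjoint and violate the bound on the mean of $H$. Therefore

$$
\sum_i s_i^n\le \frac{C}{\epsilon^\beta r}\iint_{\mathcal T_{3r}}H=o(r^n).
$$

In the coordinates $(t,z)$, the part of $B(Q_i,5s_i)$ over $[t_0,T]$ lies in a cylinder (2) of radius $Cs_i$. Hence $\mathcal H(Y'_{r,\eta})=o(r^n)$. □

## 3. Main results

From now on $(\bar x,\bar u)$ is optimal. Let $\Gamma$ be the disjoint union of the graph of $G$ and $\{T\}\times\Psi$. This is a nonempty compact space. For continuous $w$, put

$$
\Theta(w)=\max_{(t,a)\in\Gamma}\langle a,w(t)\rangle .
$$

**PROPOSITION 3.1. (Fermat's Rule)** *Under* (H1)–(H6), *there is a measurable selection $A$ of $\mathcal A$ such that $\Theta(w^A)\ge0$ for every variation.*

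*Proof.* Suppose that no such selection exists.

*Step 1: a continuous choice of descent directions.* The set $\mathbf A$ of measurable selections of $\mathcal A$ is nonempty, and it is compact and metrizable in the weak topology of $L^1$. For a fixed variation, the map $A\mapsto w^A$ is continuous from $\mathbf A$ to $C(t_0,T;\mathbf R^n)$. Indeed, these solutions are bounded and equicontinuous, and one can pass to the limit in their integral equation.

By our supposition, the open sets $\{A\mid\Theta(w^A)<0\}$, one for each variation, cover $\mathbf A$. Take a finite subcover, with solutions $w_1^A,\dots,w_N^A$, and a subordinate partition of unity $(\lambda_l)$. Set

$$
W(A)=\sum_{l=1}^N\lambda_l(A)\,w_l^A .
$$

Then $W$ is continuous, and $\Theta(W(A))<0$ because $\Theta$ is convex. After multiplying all $N$ variations by one positive constant, we have, for some $\rho>0$,

$$
\|W(A)\|_\infty\le\tfrac14,\qquad\Theta(W(A))\le-4\rho\qquad\forall A\in\mathbf A .
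$$

Let $R$ bound $|a|$ on $\Gamma$, and let $L=\exp\sup_r\|k_r\|_{L^1}$. Fix $\delta\in(0,1/(12L))$ with $3L\delta R\le\rho$. Since $W(\mathbf A)$ is equicontinuous, we can also fix $\eta\in(0,\rho]$ such that

$$
R\,|w(t)-w(s)|\le\rho\qquad\text{for } w\in W(\mathbf A),\ |t-s|\le\eta .
$$

These choices do not depend on $r$.

*Step 2: a comparison curve.* For a continuous curve $y$ with $\|y\|_\infty\le r/4$, let $A_y(t)$ be the unique minimizer over $\mathcal A(t)$ of

$$
X\mapsto|Xy(t)-F_r(t,y(t))|^2+r^4|X|^2 .
$$

The minimizer is measurable in $t$ [3, Chapter 8] and depends continuously on $y(t)$. By dominated convergence, $y\mapsto A_y$ is continuous into $L^1$. Moreover,

$$
|A_y(t)y(t)-F_r(t,y(t))|\le d_r(t)+r^2m(t).
\tag{10}
$$

The continuous map $y\mapsto rW(A_y)$ sends the ball $\{\|y\|_\infty\le r/4\}$ into a compact subset of itself. By Schauder's theorem it has a fixed point $y$. Thus

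$$
y'=A_yy+rV,
$$

where $V$ comes from a convex combination of the $N$ variations.

*Step 3: trajectories of the original system.* For small $r$, apply Lemma 2.2 b) to this combination. We obtain a control $u$ equal to $\bar u$ outside a set $E$ with $|E|=O(r)$. Put

$$
h(t,z)=b(t,z,u(t)),\qquad F(t,z)=F_r(t,z)+v(t,u(t)).
$$

Only finitely many tame controls occur, and they do not depend on $r$. Hence $|h|\le Km$ a.e. on $[t_0,T]\times B_r$ for small $r$, with $K$ independent of $r$.

By (9) and (10), the left side of (5) is $o(r)$, uniformly in $t$. Outside $E$ we have $h-F=\bar b-F_r$. On $E$ we use the uniform limit (3) and the bound $|F_r|\le d_r+rm$. Together with (H4), this gives

$$
\int_{t_0}^T\operatorname{av}_r|h-F|\,dt\le o(r)+|E|\,o(1)+r\int_Em\,dt=o(r).
$$

Similarly, (H3) and the uniform limit (4) give

$$
\int_{t_0}^T\mathcal C_r(h(t,\cdot),m(t))\,dt\le o(1)+|E|\,o(1/r)=o(1).
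$$

So Proposition 2.1 applies for small $r$, with $M=Km$. Let $P$ be the measure it provides. For $P$-almost every $z$, the curve $\bar x+z$ is a trajectory for the control $u$, and $\|z\|_\infty<r/2$. By the choices in Step 1,

$$
\langle a,z(t)\rangle\le\langle a,y(s)\rangle+2\rho r\le-2\eta r\qquad\text{for }(s,a)\in\Gamma,\ |s-t|\le\eta .
\tag{11}
$$

*Step 4: avoiding the exceptional sets.* Consider a cylinder $J\times B(z_0,s)$ of the form (2), and fix $t_J\in J$. If $|z'|\le Km$ and the graph of $z$ meets the cylinder, then $|z(t_J)-z_0|\le(1+K)s$. By (7), this has probability at most $6\Lambda\big((1+K)s/(\delta r)\big)^n$.

Summing over a cover and using (H5), we see that the curves whose graphs meet $Y_{r,\eta}$ have outer probability $o(1)$. By (7) and (H6), so do the curves with $z(T)\in Z_{r,\eta}$. For small $r$, we can therefore choose a curve $z$ as in Step 3 that avoids both sets.

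By (11) and the definition of $Y_{r,\eta}$, we have $g(t,\bar x(t)+z(t))\le0$ for every $t$. By (11) and the definition of $Z_{r,\eta}$,

$$
\psi(\bar x(T)+z(T))\le\psi(\bar x(T))-\eta r .
$$

Since $r$ is arbitrarily small, this contradicts optimality. □

We come to the main theorem.

**THEOREM 3.2.** *Let $(\bar x,\bar u)$ be optimal for* (P), *and assume* (H1)–(H6). *Then there are $c\ge0$, $\zeta\in\Psi$, a measurable selection $A$ of $\mathcal A$, a positive Radon measure $\mu$, a bounded Borel function $\nu$ and an absolutely continuous function $p$ such that, with*

$$
q(t)=p(t)+\int_{[t_0,t]}\nu(s)\,d\mu(s),
$$

*the following conditions hold:*

i) $-p'(t)=A(t)^*q(t)$ *a.e.;*

ii) $\displaystyle\langle q(t),f(t,\bar x(t),\bar u(t))\rangle=\max_{u\in U(t)}\langle q(t),f(t,\bar x(t),u)\rangle$ *a.e.;*

iii) $\nu(t)\in G(t)$ *for $\mu$-almost every $t$;*

iv) $p(t_0)=0$ *and* $q(T)=-c\,\zeta$;

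v) $c+\|\mu\|=1$;

vi) $\operatorname{supp}\mu\subset S$.

*Proof.* Take $A$ from Proposition 3.1. The functions $(t,a)\mapsto\langle a,w^A(t)\rangle$ form a convex cone in $C(\Gamma)$ that misses the open cone of strictly negative functions. By the separation theorem and the Riesz representation theorem, there is a probability measure $\pi$ on $\Gamma$ with

$$
\int_\Gamma\langle a,w^A(t)\rangle\,d\pi(t,a)\ge0\qquad\text{for every variation.}
\tag{12}
$$

Let $c$ be the mass of the part $\{T\}\times\Psi$. Let $\zeta\in\Psi$ be the barycenter of that part, or any point of $\Psi$ if $c=0$. Let $\mu$ be the time marginal of the restriction of $\pi$ to the graph of $G$. Disintegrate this restriction with respect to $\mu$, and let $\nu(t)$ be the barycenter of the conditional measure at $t$.

Since $G$ has convex values and compact graph, iii), v) and vi) hold. Inequality (12) becomes

$$
c\,\langle\zeta,w^A(T)\rangle+\int\langle\nu,w^A\rangle\,d\mu\ge0 .
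\tag{13}
$$

Define $p$ as the solution of the linear equation i) with $q(T)=-c\zeta$. For every absolutely continuous $w$, integration by parts gives

$$
c\,\langle\zeta,w(T)\rangle+\int\langle\nu,w\rangle\,d\mu=-\langle p(t_0),w(t_0)\rangle-\int_{t_0}^T\langle q,w'-Aw\rangle\,dt .
\tag{14}
$$

Taking $V=0$ and arbitrary $\xi$ in (13) and (14), we get $p(t_0)=0$.

Now let $u$ be any control. Take the variation with $\xi=0$ and the single weight $\mathbf 1_D$, where $D$ is any measurable set on which $u$ is tame. Then

$$
\int_D\langle q(t),v(t,u(t))\rangle\,dt\le0 .
$$

By Lemma 2.2 a), $\langle q(t),v(t,u(t))\rangle\le0$ a.e. There is a sequence of controls whose values are dense in $U(t)$ for every $t$ [3, Chapter 8]. Applying the last inequality to this sequence, and using the continuity of $f$ in $u$, we obtain ii). □

**COROLLARY 3.3.** *Assume* (H1)–(H3), *and* (1) *with a measurable $A$ such that $|A|\le m$. Let $\psi$ be approximately differentiable at $\bar x(T)$, and let $g$ satisfy a condition of Lemma 2.4. Then* i)–vi) *hold with this $A$, with $\nu=a$, and with $\zeta$ the approximate gradient of $\psi$.*

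*Suppose also that there is an absolutely continuous $\bar w$ such that $\langle a(t),\bar w(t)\rangle<0$ on $S$, and $\bar w'(t)-A(t)\bar w(t)$ belongs a.e. to the closed convex cone generated by $v(t,U(t))$. Then $c>0$.*

*Proof.* The first assertion is Theorem 3.2 with singletons. For the second, ii), iv) and (14) give

$$
c\,\langle\zeta,\bar w(T)\rangle+\int\langle a,\bar w\rangle\,d\mu\ge0 .
$$

If $c=0$, then $\mu$ is a probability measure on $S$, and the left side is negative. □

**COROLLARY 3.4.** *Assume* (H1) *and the bound on $\bar b$ in* (H2), *and let $\psi$ and $g$ be as in Corollary 3.3. Suppose that the following hold as $r\to0^+$.*

a) *For a.e. $t$ and all $u\in U(t)$, the field $f(t,\cdot,u)$ is bounded and of bounded variation near $\bar x(t)$. It has a Lebesgue point there, with value $f(t,\bar x(t),u)$, and*

$$
|D_xf(t,\cdot,u)|\big(B(\bar x(t),r)\big)=o(r^{n-1}).
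$$

b) *For a.e. $t$, $\bar b(t,\cdot)\in BV(B_{r_0})$ and*

$$
|D\bar b(t,\cdot)-A(t)\,dz|(B_r)\le e_r(t)\,|B_r|,
$$

*where $A$ is measurable, $\sqrt n\,|A|\le m$, and $\|e_r\|_{L^1}\to0$.*

*Then the conclusions of Corollary 3.3 hold.*

*Proof.* Condition a) gives the rest of (H2), as well as (4). Lemma 2.3 with $\mathcal A=\{A\}$ gives the rest of (H3), and (H4). For a singleton $\mathcal A$, (H4) implies (1). □

Condition b) says that $\bar x(t)$ is a Lebesgue point of the weak derivative, in a sense integrated over time. No $L^\infty$ bound on the divergence is required.

**REMARK 3.5.** We recover the earlier results for (P). Assume (H1), and let $f(t,\cdot,u)$ be $k(t)$-Lipschitz with $k\in L^1$. Then (H2) and (H3) hold with $m=1+nk$.

*Differentiable data.* If $f(t,\cdot,\bar u(t))$ is differentiable at $\bar x(t)$ for a.e. $t$, dominated convergence gives (1). Suppose that $\bar g$ and $a=\frac{\partial g}{\partial x}(\cdot,\bar x(\cdot))$ are continuous, and that $g(t,\cdot)$ is differentiable at $\bar x(t)$ uniformly in $t$. Then $Y'_{r,\eta}$ is empty for small $r$. For differentiable $\psi$, Corollary 3.3 gives the conclusions of [12, Theorem 3.2] after rescaling the multipliers. It needs neither convexity nor compactness of the velocity sets, nor an inward solution. When the inward solution of [12] exists, one may take $c=1$.

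*Lipschitz data.* Let $\psi$ be locally Lipschitz. Let $g$ be upper semicontinuous, and Lipschitz in $x$ uniformly in $t$. By the mean value theorems and upper semicontinuity in [6], (H4) and (H6) hold with $F_r=\bar b$, with $\mathcal A(t)$ the generalized Jacobian, and with $\Psi$ the generalized gradient.

For $G(t)$ take Clarke's set $\partial_x^>g(t,\bar x(t))$. This is the convex hull of the limits of vectors $a_i\in\partial_xg(t_i,x_i)$, where $(t_i,x_i)\to(t,\bar x(t))$ and $g(t_i,x_i)>0$. It has compact graph and is empty outside $S$.

Then $Y_{r,\eta}$ is empty for small $r$. Otherwise, take $(t_i,z_i)\in Y_{r_i,\eta}$ with $r_i\to0$ and $t_i\to t$. Apply the mean value theorem on the final part of the segment from $\bar x(t_i)$ to $\bar x(t_i)+z_i$, where $g(t_i,\cdot)>0$. It gives vectors $a_i$ as above with $\langle a_i,z_i\rangle>0$. A cluster point $a\in G(t)$ then contradicts $\langle a,z_i\rangle\le-\eta r_i$. So Theorem 3.2 gives the adjoint inclusion of [6, 16] for (P).

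The first example lies outside the earlier theory. The other three show limits to any extension of Theorem 3.2.

**EXAMPLE 3.6.** Let $n\ge2$, let $(y_i)_{i\ge1}$ be dense in $B_1\setminus\{0\}$, and put

$$
s_i=2^{-i}|y_i|^{n+2},\qquad \chi(z)=\sup_i\max\{0,\,1-|z-y_i|/s_i\}.
$$

Then $\chi\in W^{1,1}(\mathbf R^n)$, $0\le\chi\le1$ and $\chi(0)=0$. The ball $B(y_i,s_i)$ meets $B_r$ only if $|y_i|<2r$, so

$$
\int_{B_r}(\chi+|\nabla\chi|)\,dz\le C\sum_{|y_i|<2r}s_i^{n-1}=O(r^{n+2}).
$$

Start from differentiable dynamics as in Remark 3.5, and add $\chi(x-\bar x(t))e$, where $e$ is a unit vector. Hypotheses (H1)–(H3) and condition (1) remain true, with the same $A$.

However, $\chi$ has essential supremum $1$ on every nonempty open subset of $B_1$. Hence $\int\sup_{B_r}|\bar b(t,\cdot)|\,dt$ does not tend to zero, even after a change of $f$ on a null set. An integrable Lipschitz constant, or an integrably bounded variational generator as in [15], would make this quantity $O(r)$.

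**EXAMPLE 3.7.** *Pointwise differentiability of $g$ cannot replace* (H5). Let $n=1$, $[t_0,T]=[-1,1]$, $U=[-1,1]$, $f=u\mathbf 1_{\{t<0\}}$ and $\psi(x)=x+x^2$. Take $\chi\in C_c^\infty(-2,-\tfrac12)$ with $\chi(-1)=1$, and put

$$
g(t,x)=\begin{cases}x-t^2,&t\le0,\\ x-2x\,\chi(x/t^2),&t>0.\end{cases}
$$

The function $g$ is differentiable everywhere. At the origin this follows from $|x\chi(x/t^2)|\le Ct^2$.

An admissible trajectory equals a constant $x\le0$ on $[0,1]$. A value $x\in[-1,0)$ violates the constraint at $t=\sqrt{-x}$. Hence $(\bar x,\bar u)=(0,0)$ is globally optimal. We have $S=[0,1]$ and $\frac{\partial g}{\partial x}(t,0)=1$. All the stated hypotheses of [12] hold, with $\bar w=-1$.

The function $p$ is constant, and the maximum condition on $[-1,0)$ forces $p=0$. The terminal condition then reads $\int\nu\,d\mu=-c$. With $\nu\ge0$, this gives $c=0$ and $\nu\,d\mu=0$.

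The statement in [12] formally permits these void multipliers, because it allows $\nu=0$. Any nontrivial version needs a further assumption, such as the uniformity in $t$ of the remainder of $g$ that is used in the proof of [12, Proposition 2.1].

**EXAMPLE 3.8.** *Hypothesis* (H3) *cannot be dropped, even for continuous dynamics.* Let $\chi:\mathbf R\to[0,1]$ be smooth, equal to $1$ at the positive integers, and with support of measure at most $1$. On $[0,1]$, consider the uncontrolled system

$$
x_1'=\phi(t,x_1),\qquad x_2'=0,\qquad \phi(t,s)=\begin{cases}(\log4)\,s\,\chi(4^t/s),&s>0,\\0,&s\le0,\end{cases}
$$

with $g=x_2-2x_1-t$ and $\psi=x_1-x_2$. We have $|\phi|\le|s|\log4$, and the set $\{s\in(0,r)\mid\phi(t,s)\ne0\}$ has measure at most $4r^2$. So along $\bar x=0$ all the hypotheses except (H3) hold, with $\mathcal A=\{0\}$ and the classical gradients of $g$ and $\psi$.

The curves $4^t/i$ solve the first equation, and other solutions cannot cross them. If $1/(i+1)\le x_1(0)\le1/i$, then

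$$
x_1(1)\ge4/(i+1)\ge2x_1(0).
$$

The inequality $x_1(1)\ge2x_1(0)$ also holds when $x_1(0)\le0$. The constraint at $t=0$ gives $x_2\le2x_1(0)$, so $\bar x=0$ is optimal.

Here $S=\{0\}$. Conditions i), iii) and iv) would give $\|\mu\|(-2,1)=-c\,(1,-1)$. Then $c=\|\mu\|=0$, contrary to v).

**EXAMPLE 3.9.** *The initial point cannot be fixed.* Let $n=3$, $[t_0,T]=[0,2]$, $U=[-1,1]$, $g=-1$ and $\psi=x_1+x_3$. Put

$$
f=(u,0,0)\quad(t<1),\qquad f=\big(0,0,\,2\max\{0,|x_1|-|x_2|^{1/2}\}\big)\quad(t\ge1).
$$

These fields are continuous in $x$ and divergence free. The second vanishes outside $\{|x_2|\le x_1^2\}$, so its mean size on $B_r$ is $O(r^2)$. Thus (H1)–(H6) hold along $(\bar x,\bar u)=(0,0)$, with $\mathcal A=\{0\}$ and $\Psi=\{(1,0,1)\}$.

Under the additional constraint $x(0)=0$, the cost equals $x_1(1)+2|x_1(1)|\ge0$, so this pair is optimal. Since $\mu=0$, conditions i) and v) and the terminal condition force $q\equiv-(1,0,1)$. The maximum condition then fails on $[0,1)$. So the theorem is false for a fixed initial point, even with the condition $p(t_0)=0$ deleted.
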